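# Estimating Statistics of Large Motifs by Crawling Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgraph random walk (SRW) of Wang et al. estimates statistics of $k$-node motifs with one node query per step. It is defined for every $k$, but the published bounds on its convergence grow exponentially with $k$. We study *homogeneous* networks. In these, the subgraph counts at all nodes obey one exponential bound, every node nearly attains that bound at size $k$, and balls grow quickly. Suppose that these conditions hold up to factors polynomial in $k$, and that the network's relaxation time and the logarithm of its size are also polynomial in $k$. We prove that SRW then estimates the concentration of any family of motifs, to constant additive error, with $k^{O(\log k)}$ queries. We also prove that, for infinitely many $k$, every crawler needs $k^{\Omega(\log k)}$ queries on some signed network of this kind. So SRW is worst-case optimal on this class, up to a constant factor in the exponent. The upper bound becomes polynomial in $k$ when the counts grow as they do on a tree. We prove polynomial bounds for three classes of fixed degree: sufficiently strong vertex-transitive expanders with $k\le n^c$, regular graphs of girth at least $C\log k$, and line graphs of large high-dimensional tori.

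## 1. Introduction

The frequencies of connected subgraph patterns, or motifs, are a standard summary of a network's local structure. Many networks can only be explored by asking for the neighbors of one node at a time. For this setting Wang et al. [2014] proposed SRW, a random walk whose states are the connected induced subgraphs (CISes) with $k$ nodes. A step exchanges one node and costs one query. Unlike the crawler that preceded it, SRW handles motifs of any size. Its authors proved that the estimates converge, and evaluated them for $k\le6$.

The number of queries that large motifs require has remained unclear. The best general mixing bound, due to Bressan [2021] for a close variant of the walk, contains a factor $k^{O(k)}$ even on regular graphs. Some assumption on the network is needed, because no polynomial-time algorithm samples CISes of a given size in all graphs unless RP = NP [Read-McFarland and Štefankovič 2020]. This leaves two questions. On which networks does SRW handle large motifs efficiently? Could a different crawler do much better on them?

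We prove three results about networks that are homogeneous in the sense of Section 3.1.

1. **An upper bound.** The relaxation time of SRW exceeds that of the simple random walk by at most a factor $k^{O(\log 2K)}$, times a polynomial in the other homogeneity parameters. Here $K$ measures how far the CIS counts exceed the pattern that they follow on a regular tree.
2. **A matching lower bound.** When all parameters are polynomial in $k$, SRW uses $k^{O(\log k)}$ queries. For infinitely many $k$, no crawler succeeds on all such signed networks with $k^{(\log_2k)/2}$ queries.
3. **Polynomial convergence.** We show that $K$ is a constant for sufficiently strong vertex-transitive expanders, for regular graphs whose girth is a large multiple of $\log k$, and for bond animals in high dimension. At fixed degree, and in the ranges of $k$ stated in Section 5, the dependence on $k$ is then polynomial.

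Both bounds come from one feature of large CISes. To move, the walk must take a CIS apart one node at a time. Partway through, branches are missing at up to $\log k$ different scales. Recording where each branch was attached would cost a polynomial factor per scale. We remove only branches whose size has just crossed a chosen threshold. Such branches are rare enough to offset the number of possible attachment points, so a scale costs only $(2K)^{O(1)}$. For the lower bound, we build a network in which every crawler pays a polynomial factor at each scale.

Homogeneity is a strong assumption, and we do not claim that it holds with small parameters in online social networks. We have not optimized any exponent.

Section 2 sets up the problem. Section 3 gives the upper bound, Section 4 the lower bound, and Section 5 the applications. Sections 6 and 7 discuss earlier work and open cases. All proofs are in the Appendix.

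## 2. Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and maximum degree $\Delta\ge2$. Edges may carry labels, such as the signs of a signed network. We identify a CIS with its node set, and write $C^{(k)}$ for the set of $k$-node CISes, where $2\le k<n$. Let $a_j(v)$ be the number of $j$-node CISes containing $v$. Walking around a spanning tree shows that $a_j(v)\le\Delta^{2(j-1)}$. We write $\log$ for $\log_2$.

A *motif family* $\mathcal F$ is a set of isomorphism classes of connected, edge-labeled, $k$-node graphs. Its *concentration* $\omega_{\mathcal F}$ is the fraction of $C^{(k)}$ whose class lies in $\mathcal F$. A family with one member gives the concentration studied by Wang et al. For large $k$, individual classes can be very rare, so families are the natural statistics.

A *crawler* is given a seed node. It may query any node whose identifier it has seen, and it receives that node's incident edges and their labels. It may be told $n$, $k$, and bounds on the parameters defined below.

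The *CIS relationship graph* $G^{(k)}$ has node set $C^{(k)}$ and joins two CISes that share exactly $k-1$ nodes. It is connected [Wang et al. 2014], and its degrees satisfy $1\le d^{(k)}(X)\le k^2\Delta$. By SRW we mean the lazy simple random walk on $G^{(k)}$. Its relaxation time, or inverse spectral gap, is $\tau_k$. The relaxation time of the lazy simple random walk on $G$ is $\tau_1$.

From the visited states $X_1,X_2,\dots$, Wang et al. form the estimate
$$
\hat\omega_{\mathcal F}=\frac{\sum_t \mathbf 1(X_t\in\mathcal F)/d^{(k)}(X_t)}{\sum_t 1/d^{(k)}(X_t)}.\tag{1}
$$

## 3. The Subgraph Random Walk on Homogeneous Networks

### 3.1 Homogeneous networks

For a number $z\in[\Delta^{-2},1]$, define the normalized counts
$$w_j=z^{j-1}\max_v a_j(v).$$
We use three conditions, with parameters $K\ge1$, $\eta>0$, and an integer $s\ge1$.

- **(H1)** $\sum_{j\le m}j\,w_j\le K\sqrt m$ for every $m\le k$.
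- **(H2)** $z^{k-1}a_k(v)\ge\eta$ for every node $v$.
- **(H3)** Every ball of radius $s$ contains at least $4k^2\Delta K/\eta$ nodes.

We call $G$ *$\kappa$-homogeneous at size $k$* if (H1)–(H3) hold for some $z$ with $\max\{K,\eta^{-1},\Delta^s\}\le\kappa$.

**Remark.** On a regular tree of degree at least three, the right choice of $z$ gives $w_j=\Theta(j^{-3/2})$, so (H1) holds with constant $K$. When polynomial factors are ignored, (H1) and (H2) say that the counts are at most $z^{-j}$ and that every node attains this bound at $j=k$. In a sufficiently large bounded-degree expander, (H3) holds with $\Delta^s$ polynomial in $kK/\eta$. The walk does not need to know $z$.

### 3.2 Convergence of SRW

**Theorem 1.** *If (H1)–(H3) hold, then*
$$\tau_k\le \tau_1\,\eta^{-1}\,\Delta^{O(s)}\,k^{64+24\log K},$$
*where the implied constant is absolute.*

**Theorem 2.** *Let $G$ be $\kappa$-homogeneous at size $k$, and let $\mathcal F$ be any motif family. From any seed, SRW with a burn-in period gives $|\hat\omega_{\mathcal F}-\omega_{\mathcal F}|\le\varepsilon$ with probability at least $0.9$, using*
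$$\tau_1\,\kappa^{O(\log k)}\,(\log n+\varepsilon^{-2})$$
*steps and queries.*

**Remark.** The proofs use only moves in which the $k-1$ shared nodes are connected. The bounds therefore also hold for the more restrictive walk analyzed by Bressan [2021].

## 4. Comparison with All Crawlers

One might expect a better method to remove the factor $\log k$ from the exponent in Theorem 2. No method can.

**Theorem 3.** *There is a constant $C$ such that, for infinitely many $k$, some motif family $\mathcal F$ has the following property. Consider the signed networks that are $k^C$-homogeneous at size $k$ and satisfy $\tau_1\le k^C$ and $\log n\le C\log^2k$. Suppose that a crawler estimates $\omega_{\mathcal F}$ within $1/3$ with probability at least $2/3$, on every such network and from every seed. Then its worst-case number of queries exceeds $k^{(\log k)/2}$.*

**Remark.** By Theorems 2 and 3, the query complexity of this class is $k^{\Theta(\log k)}$ for these $k$, and SRW attains it. The lower bound allows unlimited computation. It does not come from hiding the relevant CISes in a tiny region, since the values $a_k(v)$ differ only by polynomial factors. The hard networks have maximum degree polynomial in $k$.

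## 5. Applications

When $K$ is a constant, the power of $k$ in Theorem 1 is a constant too. We establish this in three settings. The first allows short cycles through every node.

**Theorem 4.** *There are absolute constants $\rho,c>0$ with the following property. Let $G$ be a $d$-regular vertex-transitive graph whose transition matrix has all nontrivial eigenvalues in $[-\rho,\rho]$. If $2\le k\le n^c$, then $\tau_k\le k^{C}$, where $C$ depends only on $d$.*

The constant $\rho$ is small, which forces $d$ to be large. The next result needs neither symmetry nor large degree.

**Theorem 5.** *For every $d\ge3$ there is a constant $C$ such that every connected $d$-regular graph of girth at least $C\log k$ satisfies $\tau_k\le k^C\tau_1$.*

The CISes of the line graph of a lattice are its *bond animals*, the finite connected sets of bonds. Balls in a lattice grow too slowly for (H3) to be useful, but translations can take its place.

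**Theorem 6.** *For every sufficiently large $d$ there is a constant $C$ such that, on the line graph of the torus $(\mathbb Z/L\mathbb Z)^d$ with $L\ge4k$, we have $\tau_k\le k^CL^2$.*

**Remark.** The proof of Theorem 2 turns any bound on $\tau_k$ into a query bound of $\tau_k\cdot\mathrm{poly}(k,\Delta)\cdot(\log n+\varepsilon^{-2})$. On the expanders of Theorem 4, motif statistics therefore cost $\mathrm{poly}(k)\cdot(\log n+\varepsilon^{-2})$ queries, for all sizes up to a fixed power of $n$.

## 6. Related Work

Mixing bounds for walks on CISes were developed by Bressan et al. [2017], Agostini et al. [2019], and Matsuno and Gionis [2020]. Bressan [2021] proved the bound $t(G)\,k^{O(k)}(\Delta/\delta)^{k-1}\log n$, where $t(G)$ is the mixing time of $G$ and $\delta$ is its minimum degree. He showed that it is nearly tight for fixed $k$. Bera and Seshadhri [2020] gave query bounds for counting triangles by crawling. Our concern is the dependence on $k$.

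Read-McFarland and Štefankovič [2020] and Blanca et al. [2022] sample CISes with probability proportional to $z^{|X|}$, for $z$ below the threshold of the $\Delta$-regular tree. The size of their sample is random and typically small. Baskerville et al. [2007] pointed out the connection between motifs and lattice animals. The moves of SRW are used to generate random polyominoes, with a heuristically chosen number of steps [Langlois-Rémillard et al. 2026].

Our upper bound uses canonical paths [Jerrum and Sinclair 1989]. Sokal and Thomas [1989] and Randall and Sinclair [2000] bounded the convergence of chains on self-avoiding walks in terms of the growth of their counts. Those objects do not branch. Recursive splitting of lattice trees and animals, with a quasi-polynomial loss, appears in the counting bounds of Janse van Rensburg [1992] and Bui [2022]. The concatenation in the proof of Theorem 6 goes back to Klarner [1967].

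The proof of Theorem 4 adapts the tree-graph bounds and the differential inequality of Bovier et al. [1986] and Tasaki and Hara [1987]. Using a small spectral radius to obtain mean-field behavior is familiar from percolation [Schonmann 2001]; see also Madras and Wu [2005] for animals on hyperbolic lattices. Theorem 6 relies on a theorem of Hara and Slade [1990].

## 7. Conclusions

On polynomially homogeneous, rapidly mixing networks, SRW estimates statistics of $k$-node motifs with a number of queries that is quasi-polynomial in $k$. In the worst case over signed networks of this kind, another crawler can improve only the constant in the exponent. On the networks of Section 5, the dependence on $k$ is polynomial. We have not proved polynomial convergence on low-dimensional lattices, or on vertex-transitive expanders with an arbitrary spectral gap.

## Appendix

For $f:C^{(k)}\to\mathbb R$, let $\mathcal E(f)$ be the sum of $(f(X)-f(X'))^2$ over the edges of $G^{(k)}$. Since degrees in $G^{(k)}$ are at most $k^2\Delta$,
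$$
\tau_k\le 2k^2\Delta\,\sup_{f\text{ nonconstant}}\ \frac{\min_c\sum_X(f(X)-c)^2}{\mathcal E(f)}.\tag{2}
$$

**Lemma 1.** *Assume (H1); here $G$ may also be infinite with bounded degree. For each $X\in C^{(k)}$ and each root $v\in X$, one can choose an order for deleting the nodes of $X\setminus\{v\}$ with the following properties. Every intermediate set, called a stage, is a CIS; we count $X$ and $\{v\}$ as stages. For every CIS $Y\ni v$, at most $\Phi_k z^{|Y|-k}$ sets $X$ rooted at $v$ have $Y$ as a stage, where*
$$\Phi_k=2\Delta^6k^{30+12\log K}.$$

*Proof.* **Thresholds.** For an integer $\theta\ge1$, put
$$\phi(\theta)=\sum_{i,j\le\theta<i+j}w_iw_j .$$
A pair $(i,j)$ contributes to exactly $\min(i,j)$ values of $\theta$. If $\theta\ge m$, the larger index exceeds $m/2$. So for $2m\le k$, (H1) gives
$$
\sum_{\theta=m}^{2m-1}\phi(\theta)\le2\Big(\sum_{i<2m}iw_i\Big)\Big(\sum_{m/2<j<2m}w_j\Big)\le 2\cdot K\sqrt{2m}\cdot\frac{2K\sqrt{2m}}{m}=8K^2 .
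$$
Let $t_0=\max\{2,\lceil\log k\rceil\}$. For each $3\le t\le t_0$ we can therefore fix $\theta_t\in[2^{t-3},2^{t-2})$ with
$$\phi(\theta_t)\le8K^2/2^{t-3}.\tag{3}$$

**Limbs.** Fix a total order on $V$. Give each CIS $W\ni v$ an ordered spanning tree $\mathcal T(W)$ rooted at $v$. The parent of a node is its least neighbor in $W$ that is closer to $v$ in $G[W]$, and children are listed in increasing order. Deleting a leaf changes no remaining distance or parent. Hence the tree of the smaller set is the restriction of $\mathcal T(W)$.

A *limb* consists of a node, its *base*, together with the full subtrees of an initial segment of its children. A limb is an interval in the preorder of the tree. To *clear* a limb is to delete all its nodes except the base. A limb $B'$ of a limb $B$ is a limb of the whole tree. After $B'$ is cleared, what remains of $B$ is a limb of the new tree.

A *$\theta$-limb* is a limb with more than $\theta$ nodes in which the last child subtree, and the rest of the limb, each have at most $\theta$ nodes. Every tree with more than $\theta$ nodes contains one. To find it, take a deepest node whose subtree has more than $\theta$ nodes, and add its child subtrees in order until the size exceeds $\theta$.

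A $\theta$-limb with base $u$ is the disjoint union of a CIS containing $u$ and a CIS containing a neighbor of $u$. Also $z\Delta=w_2\le K$. Summing over all node sets $B$ that can occur as a $\theta$-limb with base $u$ gives
$$\sum_B z^{|B|-1}\le z\Delta\,\phi(\theta)\le K\phi(\theta).\tag{4}$$

**The deletion order.** The procedure $\mathrm{Clear}_t(B)$ clears a limb $B$ with at most $2^t$ nodes.

- If $t=2$, delete the non-base nodes in reverse preorder.
- If $t\ge3$, then while more than $2^{t-1}$ nodes of $B$ remain, choose a $\theta_t$-limb $B'$ of the remainder and call $\mathrm{Clear}_{t-1}(B')$. Finally call $\mathrm{Clear}_{t-1}$ on what is left of $B$.

The calls are valid because $|B'|\le2\theta_t\le2^{t-1}$. Each iteration deletes at least $2^{t-3}$ nodes, so the loop runs at most four times. We apply $\mathrm{Clear}_{t_0}$ to $X$. Only leaves are deleted, so all stages are connected.

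**Counting.** Fix $Y$. We bound the sum of $z^{|X|-|Y|}$ over the sets $X$ having $Y$ as a stage. The case $X=Y$ contributes at most $1$. Otherwise $Y$ is reached by deleting a child of some $y\in Y$, and there are at most $k$ choices for $y$.

Let $B_2\subseteq\dots\subseteq B_{t_0}=X$ be the arguments of the calls that are active during this deletion. They all contain $y$. The call at level $t$ began at the stage $X_t=Y\cup B_t$. We reconstruct $X_2,X_3,\dots$ in turn. There are at most $\Delta^6$ choices for $B_2$, since it is the node set of a six-step walk from $y$. Each choice has $z^{|X_2|-|Y|}\le1$.

To obtain $X_t$ from $X_{t-1}$, we put back at most four $\theta_t$-limbs, in the reverse of the order in which they were cleared. When a limb $B'$ is put back, the current set $W$ is the stage reached just after $B'$ was cleared. At that moment, the remainder of $B_t$ was a limb of $\mathcal T(W)$ with at most $2^t$ nodes. It contained both $y$ and the base of $B'$. So the base lies fewer than $2^t$ positions from $y$ in the preorder of $\mathcal T(W)$, and this preorder is determined by $W$.

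By (3) and (4), the sum of $z^{|B'|-1}$ over all choices of the base and the limb is at most
$$2^{t+1}\cdot K\cdot 8K^2/2^{t-3}=128K^3 .$$
Each level thus contributes a factor of at most $\sum_{r=0}^4(128K^3)^r\le2^{29}K^{12}$. There are $t_0-2\le\log k$ such levels. The whole sum is at most $1+k\Delta^6(2^{29}K^{12})^{\log k}\le\Phi_k$. ∎

Every $j$-node CIS has a stage of each smaller size. So if (H1) holds for all $m\le j$, Lemma 1 applied at size $j$ gives
$$z^{j-1}a_j(v)\le\Phi_j\,z^{k-1}a_k(v)\qquad(k\le j).\tag{5}$$

Let $\mathcal J_s(f)$ be the sum of $(f(X)-f(Y))^2$ over the ordered pairs $X,Y\in C^{(k)}$ whose distance in $G$ lies between $2$ and $s$.

**Lemma 2.** *Under (H1), $\ \mathcal J_s(f)\le k^2\Delta^{O(s)}\Phi_k^2\,z^{1-k}\,\mathcal E(f)$.*

*Proof.* For each such pair, fix a shortest path from $X$ to $Y$, with endpoints $x\in X$ and $y\in Y$ and interior $I$. Form a list of distinct nodes in three parts:

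1. the nodes of $X$ in their deletion order for the root $x$, ending with $x$;
2. the nodes of $I$, in path order;
3. the nodes of $Y$ in the reverse of their deletion order for the root $y$, starting with $y$.

Every window of $k$ or $k-1$ consecutive entries is connected. Sliding a window of length $k$ therefore gives a route from $X$ to $Y$ in $G^{(k)}$ with at most $k+s$ edges.

We count the routes through a fixed $Z\in C^{(k)}$. The $x$–$y$ path meets $Z$, so there are at most $k(s+1)^2\Delta^s$ choices for it. Since $X$ and $Y$ are not adjacent, $Z\cap X$ is the component of $x$ in $Z\setminus I$, or is empty if $x\notin Z$. The same holds for $Z\cap Y$.

We thus know the stages $X'=(Z\cap X)\cup\{x\}$ and $Y'=(Z\cap Y)\cup\{y\}$, and $|X'|+|Y'|\ge k-s$. By Lemma 1 and $z\ge\Delta^{-2}$, the number of pairs $(X,Y)$ with these stages is at most
$$\Phi_k^2z^{|X'|+|Y'|-2k}\le\Phi_k^2\Delta^{2s+2}z^{1-k}.$$
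Applying Cauchy–Schwarz along each route and summing proves the lemma. ∎

### A.1 Proof of Theorem 1

Put $a=\min_va_k(v)\ge\eta z^{1-k}$ and $b=\max_va_k(v)\le Kz^{1-k}$. Take an edge $uv$ of $G$ and $k$-node CISes $X\ni u$ and $X'\ni v$.

By (H3), at least $(4k^2\Delta K/\eta)\,a/k\ge4k\Delta b$ members of $C^{(k)}$ meet the ball of radius $s$ around $u$. At most $2k(\Delta+1)b\le3k\Delta b$ members come within distance $1$ of $X\cup X'$. So at least $b$ members $Y$ have distance between $2$ and $s+1$ from both $X$ and $X'$.

Let $J(X)$ be the sum of the terms of $\mathcal J_{s+1}(f)$ whose first entry is $X$. Averaging over these $Y$ gives
$$(f(X)-f(X'))^2\le\frac2b\big(J(X)+J(X')\big).$$
Let $F(u)$ and $\sigma_u^2$ be the mean and variance of $f$ over a uniform $k$-node CIS containing $u$. Average the last inequality over independent uniform $X\ni u$ and $X'\ni v$, and sum over the edges of $G$:
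$$
\sum_{uv\in E}\big[\sigma_u^2+\sigma_v^2+(F(u)-F(v))^2\big]\le\frac{2k\Delta}{ab}\,\mathcal J_{s+1}(f).
$$
The Poincaré inequality on $G$ gives a number $c$ with $\sum_v(F(v)-c)^2\le\tau_1\sum_{uv\in E}(F(u)-F(v))^2$. Since $\tau_1\ge1$,
$$
\sum_X(f(X)-c)^2=\frac1k\sum_va_k(v)\big[\sigma_v^2+(F(v)-c)^2\big]\le\frac{2\Delta\tau_1}{a}\,\mathcal J_{s+1}(f).
$$
Lemma 2 and (2) now give $\tau_k\le\tau_1\eta^{-1}\Delta^{O(s)}k^4\Phi_k^2$. ∎

### A.2 Proof of Theorem 2

An initial CIS costs $k$ queries. Each later step costs at most one, because the adjacency lists of the nodes of $X$ determine the neighbors of $X$ in $G^{(k)}$.

We use standard bounds for lazy reversible chains [Levin and Peres 2017, Chapter 12]. Every stationary probability is at least $1/(nk^2\Delta^{2k})$. A burn-in of $O(\tau_k(\log n+k\log\Delta))$ steps therefore brings the walk within total variation distance $0.01$ of stationarity. At stationarity, the average of a $[0,1]$-valued function over $m$ steps has variance at most $2\tau_k/m$.

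Divide both sums in (1) by $m$. The ratio of their means is $\omega_{\mathcal F}$, and the denominator has mean at least $1/(k^2\Delta)$. By Chebyshev's inequality, $m=O(\tau_kk^4\Delta^2\varepsilon^{-2})$ steps suffice. Theorem 1 completes the proof. ∎

### A.3 Proof of Theorem 3

Let $h\to\infty$, and set
$$\ell=2^{h+1},\qquad D=8^h,\qquad z=D^{-3},\qquad N=2D^h .$$
Let $M$ be the least integer with $U:=(1+z)^M\ge z^{-2}$. Then $1\le z^2U\le1+z$ and $M=\Theta(hD^3)$.

**Construction.** A *core* consists of two complete binary trees of height $h$, its *halves*, whose roots are joined by an edge. It has $2\ell-2$ nodes. Its $\ell$ leaves are called *hubs*.

Extend the core to a tree by adding *buffer* nodes up to distance $4$. Every node within distance $3$ of the core gets degree $D$. Every node at distance $4$ gets $D-1$ free half-edges. Then attach $M$ additional *pendant* nodes to each hub. The result is an *island*. It has at most $3\ell D^4$ non-pendant nodes, and between $D^5$ and $2\ell D^5$ free half-edges.

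Take $N$ islands, together with $ND^9$ *plain* nodes having $D$ free half-edges each. Islands and plain nodes are called *units*. Join the free half-edges by a uniformly random perfect matching, erase loops, and merge parallel edges. Assign node identifiers uniformly at random, and let the seed be a plain node.

The total number $m$ of free half-edges lies in $[ND^{10},2ND^{10}]$. The fraction $\xi$ of them that belongs to islands lies in $[D^{-5}/2,\,2\ell D^{-5}]$. Also $n\le2ND^9$ and $D^3\le\Delta\le D^4$.

Each hub receives a sign, which is placed on all its pendant edges. All other edges are positive. In *world* $\beta\in\{0,1\}$, the signs are independent between cores. Within a core they are uniform, subject to the number of negative hubs having parity $\beta$. Let $\mathcal F$ be the family of motifs whose negative edges form an odd number of connected components.

Give a node set $X$ the *weight* $z^{|X|}$. Call $X$ *pure* if it consists of one whole core and some of that core's pendant nodes. The pure sets of one island have total weight
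$$W_0=z^{2\ell-2}U^\ell=(1+o(1))z^{-2}.$$
Under these weights, the number of pendant nodes is binomial with parameters $\ell M$ and $z/(1+z)$. Choose $k$ so that $k-(2\ell-2)$ is a mode of this distribution. Then $k=\Theta(h2^h)$, so $D=k^{\Theta(1)}$ and $\log n=O(\log^2k)$. By Chebyshev's inequality, the pure $k$-node sets of one island have total weight $\Omega(W_0/\sqrt k)$.

**Step 1: weights.** Lifting a spanning tree maps the CISes containing a node injectively to subtrees of the universal cover of the matched multigraph. In that cover, each island lifts to disjoint copies of itself.

For a directed edge $u\to v$ of the cover, let $Z(u\to v)$ be the total weight of the finite subtrees that contain $v$ but not $u$. Thus
$$Z(u\to v)=z\prod_{x\sim v,\ x\ne u}\big(1+Z(v\to x)\big).$$
Call a directed edge *outward* if it is a matching edge, or if it points to a buffer node and away from that node's core. We claim that $Z\le2z$ on outward edges. We use induction on an upper limit for the subtree size, so we may assume the claim for the smaller subtrees that appear below.

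Consider a subtree $S$ of a core with $\ell'$ hubs and with $r$ core edges leaving it. Summing degrees in the core gives $|S|=2\ell'-2+r$. With its pendant nodes summed out, $S$ has weight
$$z^{r-2}(z^2U)^{\ell'}\le z^rW_0 .$$
For $r\ge1$ there are at most $2(2\ell)^r$ such subtrees. At most $2\ell D$ outward edges leave the core. Hence the subtrees meeting a fixed copy of a core have total weight at most
$$W_0\big(1+O(\ell z)\big)(1+2z)^{2\ell D}=W_0\big(1+O(\ell Dz)\big)\le2z^{-2}.\tag{6}$$

Now use the recursion and $(1+2z)^D=1+o(1)$. Edges directed toward a core, with head at distance $0,1,2,3$ from it, have $Z$ at most
$$2z^{-2},\qquad 3z^{-1},\qquad 4,\qquad 6z,$$
respectively. So a matching edge that enters an island has $Z\le z(1+6z)(1+2z)^D\le2z$. Every other outward edge has $Z\le z(1+2z)^D\le2z$. This proves the claim.

The same estimates show that the CISes containing any given node have total weight at most $2z^{-2}$. Thus $w_j\le2z^{-3}$ for all $j$, and (H1) holds with $K=2k^2z^{-3}$.

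**Step 2: the statistic.** The pure $k$-node sets have total weight $\Omega(NW_0/\sqrt k)$. We compare this with three kinds of exceptional sets.

- By (6), the CISes that meet a core but are not pure have total weight $O(N\ell DzW_0)$.
- The pure sets in which some hub has no pendant node have total weight at most $N\ell z^2W_0$.
- The $k$-node CISes that meet no core lie in a graph of maximum degree $D$. They have total weight at most $nD^{2k}z^k=nD^{-k}$.

All three are negligible in comparison. So almost every $k$-node CIS is pure and displays the signs of all its hubs. Hence $\omega_{\mathcal F}=o(1)$ in world $0$, and $\omega_{\mathcal F}=1-o(1)$ in world $1$.

**Step 3: the other hypotheses.** We show that they hold with probability $1-o(1)$.

Fix a constant radius $r\ge7$. From a non-pendant node, run a breadth-first search to depth $r$, ignoring pendant nodes and revealing the matching as needed. A *collision* is a matching edge that leads to a unit already touched; the search does not follow it. The probability of two collisions is at most $(D^{2r+9}/m)^2$. By a union bound, no search has two collisions. Then every ball of radius $r+1$ has at least $(D-3)^r$ nodes.

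Until an island is touched, each revealed matching edge enters one with probability at least $\xi$. Since $n(1-\xi)^{(D-3)^7}=o(1)$, every node is within distance $11$ of a core.

Let $P_j$ be the number of pure $j$-node sets in one island. This is a binomial coefficient with upper entry $\ell M$, so $P_{k-q}\ge(\ell M)^{-q}P_k$ for $q\le11$. If a non-pendant node $v$ is at distance $q\le 11$ from a core, adding a shortest path to a pure set shows that $a_k(v)\ge P_{k-q}$. For a pendant node, symmetry gives $a_k(v)\ge P_k/(\ell M)$. Since $z^kP_k\ge1$ and $\ell M\le D^5$, (H2) holds with $\eta=D^{-55}$. Taking $r$ to be a large enough constant gives (H3) with $s=r+1$. So the network is $k^{O(1)}$-homogeneous.

It remains to bound $\tau_1$. Consider a set of units with $u\le m/2$ free half-edges. A specified set of $u'$ half-edges is matched within itself with probability at most $(u'/m)^{u'/2}$. So the probability that fewer than $u/100$ of the $u$ half-edges are matched outside is at most $2^{0.09u}(u/m)^{0.49u}$. There are at most $(em/u)^{u/D}$ such sets of units. The product of these bounds is at most $2^{-u/3}$, and its sum over $u\ge D$ is $o(1)$.

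The multigraph of units thus has conductance at least $1/100$. Each unit is connected and has $D^{O(1)}$ nodes and half-edges. So $G$ has conductance $D^{-O(1)}$, and Cheeger's inequality gives $\tau_1=k^{O(1)}$.

**Step 4: the two worlds look alike.** Consider a crawler that makes at most $Q=D^{h/4}$ queries, and fix its random bits. It reveals at most $QD$ matching edges. The probability that one of them leads to a unit already touched is $O(Q^2D^8/m)=o(1)$.

Up to an error of $o(1)$, we may therefore use the following infinite tree. Each free half-edge leads independently to a new plain node with probability $1-\xi$. Otherwise it leads to a uniform free half-edge of a new island. Write $\nu$ for the law of everything beyond a free half-edge.

Apart from pendant nodes, every node other than the seed has $D-1$ children, in uniformly random order. A query reveals only whether the node is a hub and, if so, its sign. A node can be queried only after its parent.

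In each island, one half of the core does not contain the core node nearest to the seed. Call it the *far half*. The signs outside far halves are independent and uniform in both worlds. So the two worlds, and a third world in which all signs are independent, can be coupled to agree until a hub of a far half is queried. We bound the probability of that event in the third world.

Fix $i\le Q$. Condition on the run up to the moment when the crawler queries its $i$-th root $x$ of a far half, and on the whole tree outside the descendants of $x$. The part below $x$ is then generated as follows.

- A complete binary tree $\sigma$ of height $h$ is grown from $x$, each internal node choosing two children uniformly. Its leaves are hubs.
- The other descendants of $x$ within distance $4$ of $\sigma$ are not hubs.
- Independent copies of $\nu$ hang beyond them.

Compare this with a second experiment. Hang an independent copy of $\nu$ from each child edge of $x$, and choose $\sigma$ independently, without altering the tree. The crawler's run is now independent of $\sigma$. So it queries a leaf of $\sigma$ with probability at most $Q(2/(D-1))^h$.

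In the second experiment, let $\mathcal A$ be the event that all proper descendants of $x$ within distance $4$ of $\sigma$ are plain. Its conditional probability is the same for every $\sigma$, and is at least $1-3\ell D^4\xi\ge1/2$. Given $\mathcal A$, the second experiment has the law of the first, except that the leaves of $\sigma$ are not hubs. The crawler cannot see this difference before it queries such a leaf. Hence, in the first experiment, it queries a leaf of $\sigma$ with probability at most $2Q(2/(D-1))^h$.

Summing over $i$ gives $2Q^2(2/(D-1))^h=o(1)$. The crawler's outputs in worlds $0$ and $1$ are therefore within total variation distance $o(1)$. By Steps 2 and 3, it cannot meet the stated guarantee. Finally, $Q=2^{3h^2/4}\ge k^{(\log k)/2}$ for large $h$. ∎

### A.4 Proof of Theorem 4

We may assume that $n$ is large in terms of $d$, since finitely many graphs can be absorbed into $C$. Let $A$ be the adjacency matrix and $P=A/d$. Each row of $P$ has squared norm $1/d$. The spectral assumption therefore gives
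$$|P^i(x,y)-1/n|\le\rho^i,\qquad d\,P^i(x,x)\le\rho^{i-2}+d/n\quad(i\ge2),\tag{7}$$
where the first inequality holds for all $i\ge0$. In particular $1/d=P^2(x,x)\le\rho^2+1/n$, so we may assume $d\ge20$.

Treat $z>0$ as a variable, and put $w(X)=z^{|X|-1}$. Summing over CISes of all sizes, define
$$g=\sum_{X\ni v}w(X),\qquad\chi=\sum_{X\ni v}|X|\,w(X),\qquad\psi=\sum_{X\ni v}|X|^2w(X),\qquad p=zdg .$$
By transitivity, these do not depend on $v$.

**Step 1: two-point bounds.** Let $H(u,y)=\sum_{X\ni u,y}w(X)$ and $T=I+zAH$. All row and column sums of $T$ equal $1+zd\chi$. Matrix inequalities below are entrywise. We have
$$H\le gT,\qquad\sum_{X\ni u,y}|X|\,w(X)\le\chi\,(T^{\mathsf T}T)(u,y).\tag{8}$$
For the first inequality, cut a spanning tree of $X$ at the first edge of its $u$–$y$ path, if $u\ne y$. For the second, mark a node of $X$, find the node of the path nearest to the mark, and cut the at most two path edges there. The piece containing the mark contributes at most $\chi$.

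Summing (8) over $y$ gives
$$\chi\le g+p\chi,\qquad\psi\le\chi(1+zd\chi)^2.\tag{9}$$

Set $q=21$ and $\Lambda=\lceil\ln(2n)/\ln(1/\rho)\rceil$. For $i\ge\Lambda$, all entries of $P^i$ lie in $[1/(2n),3/(2n)]$. Suppose for now that
$$p\le q\qquad\text{and}\qquad\chi\le q^{\Lambda-2}.\tag{10}$$
Then $T\le I+qPT$ by (8), and the column sums of $T$ are at most $q^\Lambda/3$. Iterate this inequality $\Lambda$ times. The remainder $q^\Lambda P^\Lambda T$ has entries at most $q^{2\Lambda}/(2n)$, so it is at most $(qP)^{2\Lambda}$. Therefore
$$T\le R:=\sum_{i=0}^{2\Lambda}(qP)^i .$$
Draw a CIS $B\ni u$ with probability proportional to either $w(B)$ or $|B|w(B)$. Since $R$ is symmetric and $R\le R^2$, (8) gives $\Pr(y\in B)\le R^2(u,y)$ in both cases.

**Step 2: independent branches usually fit together.** Continue to assume (10), and fix a node $x$. Independently for $j=1,2,3$, choose a uniform neighbor $u_j$ of $x$, and draw $B_j\ni u_j$ from either of the two laws. The bad events have the following probability bounds.

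| Event | Upper bound |
|---|---|
| $x\in B_j$ | $(PR^2)(x,x)$ |
| $B_j\setminus\{u_j\}$ contains a neighbor of $x$ | $d\,\big(P(R^2-I)P\big)(x,x)$ |
| $B_j$ meets or is adjacent to $B_{j'}$, where $j\neq j'$ | $\big(PR^2(I+dP)R^2P\big)(x,x)$ |

Each bound is a combination of terms $P^i(x,x)$ with $i\ge1$ and terms $dP^i(x,x)$ with $i\ge3$. In all of them $i\le8\Lambda+3$, and the coefficients are at most $(i+1)^3q^i$. By (7), for small $\rho$ the total is $O(\rho)+O(d\Lambda^4q^{8\Lambda}/n)$.

Fix $\rho$ so small that $q^{8\Lambda}=O(\sqrt n)$ and the first term is at most $1/4$. For large $n$, no bad event occurs with probability at least $1/2$. In that case the sets $B_j$ are the components left by deleting $x$ from $\{x\}\cup\bigcup_jB_j$, and each $B_j$ determines $u_j$.

First use two branches, with a marked node in $B_1$ only. The resulting marked CIS containing $x$ determines all the choices. This gives the first inequality below. Next use three branches, each with a marked node, and sum over $x$. The marked CIS determines $x$, because $x$ is the only node whose deletion leaves the marks in three different components. Since $n\psi=\sum_X|X|^3w(X)$, this gives the second inequality:
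$$\chi\ge\tfrac12(zd)^2g\chi,\qquad\psi\ge\tfrac12(zd\chi)^3.\tag{11}$$

**Step 3: removing the assumption on $p$.** Let $z_0=1/(10d)$. A CIS containing $v$ is the disjoint union of $\{v\}$ and, for each neighbor, either nothing or a CIS containing that neighbor. Since $(1+2z_0)^d\le2$, induction on an upper limit for the size gives $g(z_0)\le2$. So $p(z_0)\le1/5$, and $\chi(z_0)\le5/2$ by (9).

Let $z_1$ satisfy $\chi(z_1)=q^{\Lambda-2}$. On $[z_0,z_1]$, (11) shows that $p\le21$ implies $p\le2/(zd)\le20$. By continuity, $p\le20$ on this whole interval. There, (9) and (11) give
$$\chi^3/2000\le\psi\le441\chi^3.\tag{12}$$

**Step 4: conditions (H1)–(H3).** We have $z\chi'=\psi-\chi$. Wherever $\chi\ge100$ and $z\le z_1$, (12) shows that the derivative of $\chi^{-2}$ with respect to $\ln z$ is at most $-1/2000$. Hence $\chi(ze^{-1/m})\le100\sqrt m$ for all $z\le z_1$ and $m\ge1$. It follows that
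$$\sum_{j\le m}jw_j\le e\,\chi(ze^{-1/m})\le300\sqrt m .$$
So (H1) holds for every $m$, with $K=300$.

Choose $z$ with $\chi(z)=1200\sqrt k$. If $c$ is small enough, then $z\in[z_0,z_1]\subseteq[d^{-2},1]$. Sizes up to $k$ contribute at most $\chi/4$ to $\chi=\sum_jjw_j$. By (12), so do sizes above $1764\chi^2=O(k)$. Hence some $j$ with $k<j=O(k)$ has $w_j=\Omega(k^{-2})$. By (5), (H2) holds with $\eta=d^{-6}k^{-O(1)}$, where the exponent is absolute.

By (7), a ball of radius $s$ has at least $\frac12\min\{\rho^{-s},n\}$ nodes. For small enough $c$, (H3) therefore holds with $s=O(\log kd)$. Also $\tau_1=O(1)$. Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 5

Constants may depend on $d$. In the $d$-regular tree, the number of $j$-node subtrees containing the root is given by the classical formula
$$t_j=\frac{d}{(d-2)j+2}\binom{(d-1)j}{j-1}=\Theta(\lambda^jj^{-3/2}),\qquad\lambda=\frac{(d-1)^{d-1}}{(d-2)^{d-2}} .$$
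Lifting spanning trees gives $a_j(v)\le t_j$. So (H1) holds with $z=1/\lambda$ and $K=O(1)$.

Let $\gamma$ be the girth. Take a $k$-node subtree containing the root of the universal cover at $v$. Apply a uniformly random root-fixing automorphism, and project to $G$. Two nonadjacent nodes of the subtree can have equal or adjacent images only if their distance is at least $\gamma-1$. One of them then lies at least $(\gamma-1)/2$ levels below their last common ancestor.

Condition on the images of both root paths, except for the last $r=\lfloor\gamma/2\rfloor-2$ steps toward that node. Its image is then uniform on $(d-1)^r$ distinct nodes. So the projection is injective and induces a tree, except with probability at most $k^2(d+1)(d-1)^{-r}\le1/2$.

An induced tree containing $v$ has a unique lift containing the root. Hence $a_k(v)\ge t_k/2$, which gives (H2) with $\eta=\Omega(k^{-3/2})$. Balls of radius $s<\gamma/2$ have at least $2^s$ nodes, so (H3) holds with $s=O(\log k)$. Apply Theorem 1. ∎

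### A.6 Proof of Theorem 6

Constants may depend on $d$. We use the following theorem of Hara and Slade [1990] on nearest-neighbor bond animals in $\mathbb Z^d$, for sufficiently large $d$. Sum over the animals $X$ containing the origin, and let $z_c$ be the radius of convergence. Then
$$\sum_X \mathrm{sites}(X)\,z^{\mathrm{bonds}(X)}=\Theta\big((1-z/z_c)^{-1/2}\big)\qquad\text{as }z\uparrow z_c .$$

Let $\alpha_j$ count the $j$-bond animals up to translation. In the line graph of $\mathbb Z^d$ we have $a_j(v)=j\alpha_j/d$, and a $j$-bond animal has $\Theta(j)$ sites. Take $z=z_c$, which lies in $[\Delta^{-2},1]$. The cited theorem becomes
$$\sum_jjw_je^{-j/m}=\Theta(\sqrt m)\qquad(m\ge1).$$
The upper bound gives (H1) for every $m$, with $K=O(1)$.

Now let $m$ be a large constant multiple of $k$. By (H1), sizes up to $k$ and sizes above a large constant multiple of $m$ together contribute at most half of the sum. So $w_j=\Omega(k^{-2})$ for some $j$ with $k<j=O(k)$. By (5),
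$$\alpha_kz^{k-1}\ge k^{-O(1)}.\tag{13}$$

On the torus, each CIS with at most $k$ bonds lifts to an animal that is unique up to translation. Hence (H1) holds there too, and $|C^{(k)}|=L^d\alpha_k$. Let $\max X$ and $\min X$ be the images on the torus of the lexicographically greatest and least sites of the lift. For uniform $X\in C^{(k)}$, let $F(v)$ and $F'(v)$ be the means of $f(X)$ given $\max X=v$ and given $\min X=v$, respectively.

Let $t$ range over $e_1,\ e_1+e_1,\ \dots,\ e_1+e_d$. Choose a site $v$ uniformly. Then choose, independently and uniformly, $X$ with $\max X=v$ and $Y$ with $\min Y=v+t$. Since $t$ is lexicographically positive and $L\ge4k$, these animals share no site. Their distance in the line graph is $2$ or $3$. Therefore
$$
\mathbb E\,\mathrm{Var}(f\mid\max X)+\mathbb E\big(F(v)-F'(v+t)\big)^2\le\mathbb E\big(f(X)-f(Y)\big)^2\le\frac{\mathcal J_3(f)}{L^d\alpha_k^2}.
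$$
Both $F(v)$ and $F(v+e_i)$ are compared in this way with $F'(v+e_1+e_i)$. So $\mathbb E(F(v)-F(v+e_i))^2$ is at most four times the right-hand side. The Poincaré inequality on the torus and the law of total variance now give
$$\min_c\sum_X(f(X)-c)^2\le O(L^2)\,\mathcal J_3(f)/\alpha_k .$$
Lemma 2, (13), and (2) complete the proof. ∎

## References

- M. Agostini, M. Bressan, and S. Haddadan. 2019. Mixing time bounds for graphlet random walks. *Inform. Process. Lett.* 152.
- K. Baskerville, P. Grassberger, and M. Paczuski. 2007. Graph animals, subgraph sampling and motif search in large networks. arXiv:q-bio/0702029.
- S. K. Bera and C. Seshadhri. 2020. How to count triangles, without seeing the whole graph. *KDD*.
- A. Blanca, S. Cannon, and W. Perkins. 2022. Fast and perfect sampling of subgraphs and polymer systems. arXiv:2202.05907.
- A. Bovier, J. Fröhlich, and U. Glaus. 1986. Branched polymers and dimensional reduction. In *Critical Phenomena, Random Systems, Gauge Theories*. North-Holland.
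- M. Bressan. 2021. Efficient and near-optimal algorithms for sampling connected subgraphs. *STOC*. Full version: arXiv:2007.12102.
- M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, and A. Panconesi. 2017. Counting graphlets: space vs time. *WSDM*.
- V. Bui. 2022. An asymptotic lower bound on the number of polyominoes. arXiv:2211.14909.
- T. Hara and G. Slade. 1990. On the upper critical dimension of lattice trees and lattice animals. *J. Stat. Phys.* 59.
- E. J. Janse van Rensburg. 1992. On the number of trees in $\mathbb Z^d$. *J. Phys. A* 25.
- M. Jerrum and A. Sinclair. 1989. Approximating the permanent. *SIAM J. Comput.* 18.
- D. A. Klarner. 1967. Cell growth problems. *Canad. J. Math.* 19.
- A. Langlois-Rémillard et al. 2026. Optimal polyomino fences. arXiv:2611.16883.
- D. A. Levin and Y. Peres. 2017. *Markov Chains and Mixing Times*, 2nd ed. AMS.
- N. Madras and C. C. Wu. 2005. Trees, animals, and percolation on hyperbolic lattices. *Electron. J. Probab.*
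- R. Matsuno and A. Gionis. 2020. Improved mixing time for $k$-subgraph sampling. *SDM*.
- D. Randall and A. Sinclair. 2000. Self-testing algorithms for self-avoiding walks. *J. Math. Phys.* 41.
- A. Read-McFarland and D. Štefankovič. 2020. The hardness of sampling connected subgraphs. *LATIN*.
- R. H. Schonmann. 2001. Multiplicity of phase transitions and mean-field criticality on highly non-amenable graphs. *Comm. Math. Phys.* 219.
- A. D. Sokal and L. E. Thomas. 1989. Exponential convergence to equilibrium for a class of random-walk models. *J. Stat. Phys.* 54.
- H. Tasaki and T. Hara. 1987. Critical behavior in a system of branched polymers. *Prog. Theor. Phys. Suppl.* 92.
- P. Wang, J. C. S. Lui, B. Ribeiro, D. Towsley, J. Zhao, and X. Guan. 2014. Efficiently estimating motif statistics of large networks. *ACM Trans. Knowl. Discov. Data* 9. arXiv:1306.5288.
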